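# Generalization Ability of Narrow Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax guarantees for gradient-trained networks have so far let the width grow with the sample size $n$. We show that a residual network does not need this. We consider a ReLU residual network on $\mathbb S^{d-1}$ whose branches are initialized at zero, and train all its blocks by plain gradient flow with early stopping. If the regression function lies in the Sobolev space $H^\beta$ with $(d+2)/2<\beta<d+2$, then a width *independent of $n$* and a polynomial depth give the minimax rate $n^{-2\beta/(2\beta+d-1)}$. For the reproducing kernel Hilbert space of the residual neural tangent kernel, a width of order $n^{2/(2d-1)}$ suffices. We also show that at bounded width $i)$ the training is not lazy, and $ii)$ the same network without skip connections is inconsistent, whatever its depth.

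## 1 Introduction

Residual networks [1] are deep, but their width is usually small compared with the training set. Their statistical theory assumes the opposite shape. Lai, Yu, Tian and Lin [2] asked how the skip connection affects generalization. They proved that an early-stopped residual network is minimax optimal over the reproducing kernel Hilbert space (RKHS) of the residual neural tangent kernel (RNTK). Their proof needs a width of order at least $n^{30}$. At such widths the network is a kernel method, and networks without skip connections obey the same theorem [3].

We study narrow and deep networks, for which the skip connection decides whether learning is possible. At fixed width, the hidden states move by an amount that does not vanish as $n\to\infty$, while the accuracy we must certify does vanish. The usual comparison with a fixed kernel is therefore unavailable. We have to follow a nonconvex flow, driven by noisy labels, for a time that grows polynomially in $n$.

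Section 2 introduces a nonlinear model in which each block is replaced by a vector field from an RKHS. Section 3 shows that a deep network stays uniformly close to this model. Section 4 proves the minimax rate and explains the role of the skip connection.

### 1.1 Contributions

*• Bounded width suffices for minimax optimality.* Theorem 4.1 gives the minimax rate over $H^\beta$, without logarithmic factors in $n$, for all $(d-1)/2<\beta<d+2$. When $\beta>(d+2)/2$, neither the width nor the scale of the output layer depends on $n$. The training uses no penalty, projection or injected noise. To our knowledge, this is the first minimax rate for a gradient-trained network of bounded width.

*• The result holds outside the lazy regime.* The parameter gradient of the network changes by a relative amount bounded below independently of $n$ (Proposition 4.3). Our proof replaces linearization by a positive quadratic functional of the blocks, built from the rotations of the sphere.

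*• The skip connection is needed.* Without it, a network of fixed width has risk bounded away from zero at every depth and training time (Proposition 4.4).

### 1.2 Related works

Minimax rates for gradient-trained networks have mostly been obtained by comparison with the tangent kernel, at widths polynomial in $n$. See [4] for shallow networks, [3, 5] for deep networks and [2, 6] for residual networks. Another approach trains a growing number of networks in parallel [7]. Narrow residual networks are universal approximators [8], and risk bounds are known for regularized empirical risk minimizers over residual networks [9]. These two results do not concern training.

Chizat [10] showed that a deep residual network behaves like an infinitely wide one, whatever its width. His bounds hold for a fixed number of gradient steps. Our blocks are in what he calls the lazy ODE regime, where each block is asymptotically linear in its parameters but their composition is not. Section 3 uses his idea of averaging over depth.

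The model of Section 2 is a discrete version of the RKHS neural ODE of Barboni, Peyré and Vialard [11]. They prove convergence of the training loss under a smallness condition that depends on the number and separation of the inputs. The convergence results of [12, 13] also concern the training loss on a fixed sample.

The closest work in spirit is that of Chizat, Colombo, Colombo and Fernández-Real [14]. They prove local polynomial convergence for infinitely wide shallow networks trained on the population loss, by propagating regularity along the flow. We also propagate regularity, but for a deep finite network and a noisy sample. The composition estimates and frequency splittings in Appendix B follow classical ideas of Moser [15] and Bony [16].

### 1.3 Preliminaries

Let $d\ge2$ and let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. We observe
$$y_i=f_*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
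where the $x_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent. The excess risk of $f$ is $\mathcal E(f)=\int(f-f_*)^2\,d\mu$.

**Notation.** For functions on the sphere, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $\langle\varphi,\psi\rangle_n=n^{-1}\sum_i\varphi(x_i)\psi(x_i)$. Let $\Pi_j$ project onto the spherical harmonics of degree $j$. We put $\Pi_{>k}=\sum_{j>k}\Pi_j$ and $\|\varphi\|_{H^\beta}^2=\sum_j(1+j)^{2\beta}\|\Pi_j\varphi\|^2$. For vector and matrix valued functions, squared norms are summed over the entries. We write $|\cdot|$ for Euclidean and Frobenius norms, $\sigma$ for the ReLU, and $\operatorname{avg}_l=L^{-1}\sum_{l=1}^L$.

We fix a smoothness $\beta$ and a number $\gamma\in[0,1)$, and set
$$D=d-1,\qquad s=\frac{d+2}{2}=\frac{D+3}{2},\qquad J=\text{the least even integer larger than }2s.$$
The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d,\beta,\gamma$. In particular, they do not depend on the width or the depth.

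## 2 Residual networks and kernel networks

The residual network of width $m$ and depth $L$ is
$$\alpha^{(0)}=\tfrac1{\sqrt m}Ax,\qquad \alpha^{(l)}=\alpha^{(l-1)}+\tfrac a{\sqrt m}V^{(l)}\sigma\Big(\sqrt{\tfrac2m}\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big)\Big),\qquad f(x;\theta)=v\cdot\alpha^{(L)}.\tag{1}$$
Here $A\in\mathbb R^{m\times d}$, $W^{(l)},V^{(l)}\in\mathbb R^{m\times m}$ and $b^{(l)},v\in\mathbb R^m$. At initialization $V^{(l)}=0$, and all other entries are independent standard Gaussians. The trained parameters are $\theta=(W^{(l)},b^{(l)},V^{(l)})_l$, while $A$ and $v$ stay fixed.

This is the network of [2] with two changes: the blocks have biases, and the branches start at zero as in [17]. We allow any branch scale $a\ge L^{-\gamma}$, including $a=1$ and, for $\gamma\ge1/2$, $a=L^{-1/2}$.

The loss is $\hat{\mathcal L}(\theta)=\frac12\|y-f(\cdot;\theta)\|_n^2$. A *gradient flow* is an absolutely continuous solution of $\dot\theta\in-\partial\hat{\mathcal L}(\theta)$, where $\partial$ is the Clarke subdifferential. Since the loss is locally Lipschitz and semialgebraic, every solution satisfies $\frac d{dt}\hat{\mathcal L}=-|\dot\theta|^2$ almost everywhere [18, Section 5]. Solutions therefore exist for all time. We write $f_t=f(\cdot;\theta(t))$.

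For $z\in\mathbb R^m$ put $\bar z=(z,1)$ and $\rho(z,z')=\bar z\cdot\bar z'/(|\bar z||\bar z'|)$. The arc-cosine kernel [19] is
$$K(z,z')=2\,\mathbf E_{w\sim\mathcal N(0,I)}\,\sigma(w\cdot\bar z)\sigma(w\cdot\bar z')=|\bar z||\bar z'|\sum_{N\ge0}\varkappa_N\,\rho(z,z')^N .$$
The power series has $\varkappa_0=1/\pi$, $\varkappa_1=1/2$ and second derivative $1/(\pi\sqrt{1-\rho^2})$. Hence $\varkappa_N=0$ for odd $N\ge3$, and $\varkappa_N\asymp N^{-5/2}$ for even $N\ge2$. The usual tensor feature map is
$$\Psi(z)=|\bar z|\big(\sqrt{\varkappa_N}\,(\bar z/|\bar z|)^{\otimes N}\big)_{N\ge0}\in\mathcal F:=\bigoplus_{N\ge0}(\mathbb R^{m+1})^{\otimes N}.$$
An element $G\in\mathcal F$ defines the function $G(z)=\langle G,\Psi(z)\rangle$, and an element of $\mathcal F^m$ defines a vector field.

For dyadic $\omega\in\{1,2,4,\dots\}$, a superscript $[\omega]$ keeps the degrees with $\omega^2\le N+1<4\omega^2$. For real $k>0$, let $P_k$ project onto the degrees with $N+1\ge k^2$, and let $Q_k=I-P_k$. The next lemma shows that $\omega$ acts as a frequency on the ball $\mathbb B=\{|z|\le4\}$. It is proved in Appendix C.

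**Lemma 2.1.** *Let $\partial$ be a derivative of order $i\le2J+2$ in $(z,z')$ along unit vectors. On $\mathbb B\times\mathbb B$,*
$$|\partial K^{[\omega]}(z,z')|\lesssim\omega^{i-3}e^{-c\omega^2|z-z'|^2}.$$

Summing over $\omega$ shows that $K$ has bounded derivatives up to order two on $\mathbb B\times\mathbb B$. It also shows that each $G$ is $C^1$, with
$$|G(z)|+|\nabla G(z)|\lesssim\|G\|\qquad(z\in\mathbb B).\tag{2}$$

A *family* $F=(F_1,\dots,F_L)$ of elements of $\mathcal F^m$, or of $\mathcal F$, has the Hilbert norm $\|F\|^2=\operatorname{avg}_l\|F_l\|^2$. Let $u=v/|v|$. The *kernel network* $g[F]$, its states $z_l$ and its backward vectors $p_l$ are the following functions of $x$:
$$z_0=\tfrac1{\sqrt m}Ax,\qquad z_l=z_{l-1}+\tfrac1LF_l(z_{l-1}),\qquad g[F]=u\cdot z_L,$$
$$p_L=u,\qquad p_{l-1}=p_l+\tfrac1L\nabla F_l(z_{l-1})^Tp_l .$$
The map $F\mapsto g[F]$ is nonlinear. Its derivative at $F$ is $\mathcal JG=\operatorname{avg}_l\,p_l\cdot G_l(z_{l-1})$.

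Suppose that $\|A\|_{op}\le\frac54\sqrt m$ and $\|F\|\le c_0$, where $c_0$ is a small constant. Then (2) and the discrete Gronwall inequality give $|z_l|,|p_l|\le3/2$ and
$$\sup|z_l-z_0|+\operatorname{Lip}(z_l-z_0)+\sup|p_l-u|\lesssim\|F\|.\tag{3}$$

## 3 Uniform approximation of deep residual networks

We rescale labels and time by
$$g_*=f_*/|v|,\qquad \xi_i=\varepsilon_i/|v|,\qquad \tau=\kappa t,\qquad \kappa=a^2L|v|^2/m .$$
A prime denotes $d/d\tau$. The residual of the kernel network on the sample is $r[F]=g_*+\xi-g[F]$.

A Lipschitz curve of families $F(\tau)$ with $F(0)=0$ is a *$\lambda$-flow* on $[0,T_1]$ if
$$\big|\langle F',G\rangle-\langle r[F],\mathcal JG\rangle_n\big|\le\lambda\|G\|\quad\text{for all }G\text{ and almost all }\tau,\tag{4}$$
$$\tfrac12\|r[F(\tau_2)]\|_n^2+\int_{\tau_1}^{\tau_2}\|F'\|^2\le\tfrac12\|r[F(\tau_1)]\|_n^2+\lambda\quad\text{for all }\tau_1\le\tau_2 .\tag{5}$$
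For $\lambda=0$ this is the gradient flow of the kernel network.

**Theorem 3.1.** *Fix the data, $A$ and $v$, with $\|A\|_{op}\le\frac54\sqrt m$ and $\|r[0]\|_n\le1$. Let $T\ge1$ and $\lambda,\delta\in(0,1)$. Suppose that $a\ge L^{-\gamma}$ and $L\ge(2mT/(\lambda\delta))^C$.*

*With probability at least $1-\delta$ over the initial $W^{(l)},b^{(l)}$, every gradient flow has an associated continuous curve $F(\tau)$, with $F(0)=0$, for which the following holds. If $T_1\le T$ and $\|F\|\le c_0$ on $[0,T_1]$, then $F$ is a $\lambda$-flow on $[0,T_1]$ and*
$$\sup_{\tau\le T_1}\ \sup_{x\in\mathbb S^{d-1}}\Big|\frac{f_{\tau/\kappa}(x)}{|v|}-g[F(\tau)](x)\Big|\le\lambda .$$

A direct comparison with the exact flow of the kernel network would lose a factor exponential in $T$. We instead build $F$ from the forward and backward passes of the finite network itself. Gronwall's inequality is then needed only along the depth, and $L$ stays polynomial. The proof is in Appendix A.

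## 4 Generalization ability of narrow residual networks

**Assumption 1.** *The regression function satisfies $\|f_*\|_{H^\beta}\le R$, where $(d-1)/2<\beta<d+2$.*

The minimax risk over this ball is of order $n^{-2\beta/(2\beta+d-1)}$ for fixed $R,\sigma_\varepsilon>0$ [20].

### 4.1 Narrow residual networks with early stopping achieve the minimax rate

For $\delta\in(0,1)$ put $B=(1+R+\sigma_\varepsilon)\log(6/\delta)$, and let
$$\Lambda_n=\begin{cases}1,&\beta>s,\\ \log n,&\beta=s,\\ n^{(s-\beta)/(2\beta+d-1)},&\beta<s.\end{cases}$$

**Theorem 4.1 (Narrow residual networks are minimax optimal).** *Let Assumption 1 hold, let $n\ge C\log^C(6/\delta)$, and suppose that*
$$m\ge CB^2\Lambda_n^2,\qquad L\ge(nm/\delta)^C,\qquad a\ge L^{-\gamma}.$$
*Put $t_*=n^{(d+2)/(2\beta+d-1)}/(a^2L)$. With probability at least $1-\delta$ over the sample and the initialization, every gradient flow satisfies*
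$$\mathcal E(f_t)\le CB^2(1+a^2Lt)^{-\frac{2\beta}{d+2}}\qquad\text{for all }0\le t\le t_* .$$
*In particular, $\mathcal E(f_{t_*})\le CB^2\,n^{-2\beta/(2\beta+d-1)}$.*

For $(d+2)/2<\beta<d+2$, one fixed width serves all large sample sizes. The RKHS of the RNTK in [2] is $H^{d/2}$. On that class we obtain the rate $n^{-d/(2d-1)}$ of [2] at width $O(n^{2/(2d-1)})$.

The lower bound on $m$ is used only to control $A$ and $v$. Suppose instead that $A/\sqrt m$ is an isometry and that $v$ is orthogonal to its range, with $|v|\ge CB\Lambda_n$. The same proof then works for **every $m\ge d+1$**, with $\kappa$ in place of $a^2L$ and $L\ge(nm|v|/\delta)^C$.

The core of the proof is deterministic. Fix $\vartheta$ with $D/2<\vartheta<\min(\beta,s-1)$, and set
$$k_*=n^{\frac1{2\beta+D}},\qquad q=\frac\beta{2s}<1,\qquad\|\varphi\|_*^2=\sum_j\big(1+(j/k_*)^{2\vartheta}\big)\|\Pi_j\varphi\|^2 .$$

**Proposition 4.2.** *There is a constant $c_1\in(0,c_0]$ with the following property. Let $\eta>0$, $\nu=\eta k_*^{-\beta}$, $\lambda=\nu^2k_*^{-s}$ and $T_1\le4k_*^{2s}$. Assume:*

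*i) $\|g_*-g[0]\|_{H^\beta}\le\eta$, and $\|A/\sqrt m-\iota\|_{op}\le\eta$ for a linear isometry $\iota:\mathbb R^d\to\mathbb R^m$;*

*ii) $|\langle\xi,\varphi\rangle_n|\le\nu\|\varphi\|_*$ and $|\langle\varphi,\psi\rangle_n-\langle\varphi,\psi\rangle|\le c_1\|\varphi\|_*\|\psi\|_*$ for all $\varphi,\psi\in H^\vartheta$;*

*iii) $F$ is a $\lambda$-flow on $[0,T_1]$, and $\|F\|+\eta\le c_1$ there.*

*Then, for all $\tau\le T_1$,*
$$\|g_*-g[F(\tau)]\|\le C\eta(1+\tau)^{-q}\qquad\text{and}\qquad\|F(\tau)\|\le C\eta\Lambda_n .$$

The proof is in Appendix B, and its idea is as follows. The low frequencies of the error $e=g_*-g[F]$ are controlled by the size of the gradient. The danger is that the moving states feed error into high frequencies, where the flow is slow.

To rule this out, we build a high-pass filter $S\ge0$ from averages over rotations. It acts both on functions on the sphere and on the blocks. For $h=u\cdot F$, we show that $\mathcal J(u\,Sh)$ is close to $S(g[F]-g[0])$. This gives
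$$0\le\tfrac12\langle h,Sh\rangle\approx\int\big\langle e,S(g_*-g[0])\big\rangle\,d\tau-\int\langle e,Se\rangle\,d\tau .$$
The accumulated high-frequency error is thus controlled by the high frequencies of the target. At every scale, the error in this approximation is a fixed small fraction of the bound being proved. It can be absorbed, so it does not have to vanish as $n\to\infty$.

### 4.2 The training is not lazy

Training is lazy when the relative change of $\nabla_\theta f$ is negligible [21]. At bounded width this fails for every nonlinear target.

**Proposition 4.3.** *Let $\beta>s$, and let $\rho_*>0$ be the $L^2$ distance from $f_*$ to the linear functions. On the event of Theorem 4.1, for $n$ large in terms of $\rho_*$ and $B$,*
$$\int|\nabla_\theta f_{t_*}-\nabla_\theta f_0|^2\,d\mu\ \ge\ \frac{c\,\rho_*^4}{B^2m}\int|\nabla_\theta f_0|^2\,d\mu .$$

### 4.3 Narrow networks without skip connections do not generalize

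The *plain network* is (1) with the summand $\alpha^{(l-1)}$ deleted. Its $V^{(l)}$ may start at zero or have standard Gaussian entries. The next statement rests on the dying ReLU argument of [22].

**Proposition 4.4.** *Let $f_*$ be a polynomial that is not affine on the sphere. For every $m$ and $\delta\in(0,1)$ there is $c'>0$ such that, for all $n$, $L$ and $a>0$, with probability at least $1-\delta$, every gradient flow of the plain network has $\inf_{t\ge0}\mathcal E(f_t)\ge c'$.*

Theorem 4.1 and Propositions 4.3 and 4.4 are proved in Appendix C.

## 5 Conclusion and discussion

In the wide limit, networks with and without skip connections have the same rates. At bounded width, the residual network is minimax optimal and the plain network is inconsistent. Skip connections allow depth to supply the capacity that width would otherwise have to supply.

Several questions remain open. The constant width must be large compared with the signal and noise levels, so the nonlinearity is fixed but not arbitrarily strong. Our proof does not cover Gaussian initialization of $V^{(l)}$, which gives a rougher block kernel. It also excludes $a=1/L$, where the inner weights need not stay near their initial values. Finally, we have not optimized the exponent of the depth, and we do not know whether bounded width suffices for $\beta\le(d+2)/2$.

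## A Proof of Theorem 3.1

Put $\zeta=L^{-(1-\gamma)/4}$, so that $L^{-1/4}\le\zeta$ and $(aL)^{-2}\le\zeta^8$. The symbol $\tilde O$ hides a fixed power of $2mT\log(L/\delta)$. By the assumption on $L$, each quantity $\tilde O(\zeta)$ below is at most $\lambda/2$, and each $\tilde O(\zeta^2)$ is less than $\zeta$.

### A.1 The training equations

Let $w_{lj}\in\mathbb R^{m+1}$ be the $j$th row of $(W^{(l)},b^{(l)})$, and let $\tilde v_{lj}$ be $aL$ times the $j$th column of $V^{(l)}$. Then
$$\alpha^{(l)}=\alpha^{(l-1)}+\tfrac1L\hat F_l(\alpha^{(l-1)}),\qquad\hat F_l(z)=\tfrac{\sqrt2}m\sum_j\tilde v_{lj}\,\sigma(w_{lj}\cdot\bar z).$$
A *choice of gates* assigns a value $\sigma'(0)\in\{0,1\}$ to each vanishing preactivation. It determines $\nabla\hat F_l$ and the backward vectors
$$\hat p_L=u,\qquad\hat p_{l-1}=\hat p_l+\tfrac1L\nabla\hat F_l(\alpha^{(l-1)})^T\hat p_l .$$
With $\hat r=(y-f)/|v|$, backpropagation gives
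$$\tilde v_{lj}'=\sqrt2\,\big\langle\hat r,\ \hat p_l\,\sigma(w_{lj}\cdot\bar\alpha^{(l-1)})\big\rangle_n,\qquad w_{lj}'=\frac{\sqrt2}{(aL)^2}\big\langle\hat r,\ (\hat p_l\cdot\tilde v_{lj})\,\sigma'(w_{lj}\cdot\bar\alpha^{(l-1)})\,\bar\alpha^{(l-1)}\big\rangle_n.\tag{6}$$

The loss is piecewise polynomial, so its Clarke subgradients are convex combinations of backpropagated gradients. Thus every gradient flow satisfies (6) averaged over the finitely many choices of gates, with weights that can be taken measurable in time. We use the same averaging to define
$$F_l(\tau)=\int_0^\tau\big\langle\hat r,\ \hat p_l\otimes\Psi(\alpha^{(l-1)})\big\rangle_n .\tag{7}$$
Our estimates on $\hat p_l$ hold for every choice of gates, hence also for the averages. In the new variables, the energy identity gives
$$\big(\tfrac12\|\hat r\|_n^2\big)'\le-\frac1{mL}\sum_{l,j}|\tilde v_{lj}'|^2.\tag{8}$$
In particular $\|\hat r\|_n\le1$.

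### A.2 Initialization

Split the layers into *chunks* of consecutive layers, each of length $\asymp\sqrt L$. Take a $\zeta^2$-net of $\mathbb B$ with at most $(12/\zeta^2)^m$ points. By Gaussian tails, Bernstein's inequality and a union bound, the following holds with probability at least $1-\delta$.

First, all $|w_{lj}(0)|$ are $\tilde O(1)$. Second, for every chunk and all net points $z,z'$, the averages over its initial neurons of
$$2\sigma(w\cdot\bar z)\sigma(w\cdot\bar z'),\qquad2\nabla_z\sigma(w\cdot\bar z)\,\sigma(w\cdot\bar z'),\qquad\mathbf 1\{|w\cdot\bar z|\le\zeta\}$$
are within $\tilde O(\zeta)$ of their means. These means are $K(z,z')$, $\nabla_zK(z,z')$ and a number at most $\zeta$.

This event implies the following *averaging property*. Take any $z,z'\in\mathbb B$. In each term of the first two averages, perturb each occurrence of $w,z,z'$ arbitrarily by $\tilde O(\zeta^2)$, and use any gates. Then these averages are still $K(z,z')+\tilde O(\zeta)$ and $\nabla_zK(z,z')+\tilde O(\zeta)$.

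Indeed, compare with the nearest net points. The preactivations change by less than $\zeta$, so only neurons counted by the third average can change their gates. All other factors are Lipschitz, as are $K$ and $\nabla_zK$.

### A.3 During training

Call a time *regular* if $|\alpha^{(l)}(x)|<3$ and $|\hat p_l(x)|<3$ for all $l$, all $x$ and all choices of gates. Time $0$ is regular. By compactness of the sphere and upper semicontinuity of the set of gates, the regular times form an open set. Let $\tau\le T_1$ and suppose that all earlier times are regular.

By (6), $|\tilde v_{lj}'|\lesssim|w_{lj}|$ and $|w_{lj}'|\lesssim\zeta^8|\tilde v_{lj}|$ before time $\tau$. Since $T^2\zeta^8$ is small, on $[0,\tau]$ we obtain
$$|\tilde v_{lj}|=\tilde O(1),\qquad|w_{lj}-w_{lj}(0)|=\tilde O(\zeta^8).$$
So $\hat F_l$ and $\nabla\hat F_l$ are $\tilde O(1)$ on $\mathbb B$. At earlier times, $\alpha^{(l)}$ and $\hat p_l$ therefore vary by $\tilde O(L^{-1/2})=\tilde O(\zeta^2)$ within a chunk. By (7), $F_l$ and its first two derivatives are also $\tilde O(1)$ on $\mathbb B$.

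Let $I$ be a chunk, and let the points $\hat z_l\in\mathbb B$, $l\in I$, be within $\tilde O(\zeta^2)$ of one another. We claim that at time $\tau$,
$$\frac1{|I|}\sum_{l\in I}(\hat F_l-F_l)(\hat z_l)=\tilde O(\zeta),\qquad\frac1{|I|}\sum_{l\in I}(\nabla\hat F_l-\nabla F_l)(\hat z_l)=\tilde O(\zeta).\tag{9}$$
To see this, insert the time integral of (6) into $\hat F_l$ and compare with (7). For each earlier time and each sample, replace $\hat p_l$ by its value at the first layer of $I$, at a cost $\tilde O(\zeta^2)$. The averaging property bounds the remaining difference. Integrating, and using $\|\hat r\|_n\le1$, proves (9).

Now fix $x$ and write
$$\alpha^{(l)}-z_l=\frac1L\sum_{i\le l}(\hat F_i-F_i)(\alpha^{(i-1)})+\frac1L\sum_{i\le l}\big(F_i(\alpha^{(i-1)})-F_i(z_{i-1})\big).$$
Suppose that the preceding states lie in $\mathbb B$. They then vary by $\tilde O(\zeta^2)$ within a chunk. The first sum is $\tilde O(\zeta)$, by (9) on complete chunks and the trivial bound on an incomplete one. By (2), the second is at most $\frac CL\sum_{i\le l}\|F_i\||\alpha^{(i-1)}-z_{i-1}|$.

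Since $\operatorname{avg}_l\|F_l\|\le c_0$, induction on $l$ and Gronwall's inequality give the first of the bounds
$$|\alpha^{(l)}-z_l|=\tilde O(\zeta),\qquad|\hat p_l-p_l|=\tilde O(\zeta).\tag{10}$$
For the second, run the same induction backwards, using
$$\hat p_l-p_l=\frac1L\sum_{i>l}\Big[(\nabla\hat F_i-\nabla F_i)(\alpha^{(i-1)})^T\hat p_i+\big(\nabla F_i(\alpha^{(i-1)})-\nabla F_i(z_{i-1})\big)^T\hat p_i+\nabla F_i(z_{i-1})^T(\hat p_i-p_i)\Big].$$
For the first term, freeze $\hat p_i$ on each chunk and apply (9). The second term is $\tilde O(\zeta)$, and Gronwall's inequality handles the third.

By (10), the time $\tau$ is regular. There is thus no first irregular time in $[0,T_1]$, and (10) holds throughout. This gives the uniform bound in the theorem, and $\|\hat r-r[F]\|_n=\tilde O(\zeta)$.

By (7), $\langle F',G\rangle=\langle\hat r,\operatorname{avg}_l\hat p_l\cdot G_l(\alpha^{(l-1)})\rangle_n$. So (4) follows from (2) and (10). Finally,
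$$\|F'\|^2=\operatorname{avg}_l\frac1{n^2}\sum_{i,i'}\hat r_i\hat r_{i'}\ \hat p_l(x_i)\cdot\hat p_l(x_{i'})\ K\big(\alpha^{(l-1)}(x_i),\alpha^{(l-1)}(x_{i'})\big).$$
By (6), $\frac1{mL}\sum_{l,j}|\tilde v_{lj}'|^2$ is the same expression with $K$ replaced by the corresponding average over the neurons of layer $l$. Freezing $\hat p_l$ on chunks and using the averaging property shows that the two differ by $\tilde O(\zeta)$. Integrating (8) gives (5). ∎

## B Proof of Proposition 4.2

Implicit constants in this appendix do not depend on $c_1$, provided it is small.

Call $z:\mathbb S^{d-1}\to\mathbb R^m$ *admissible* if $\sup|z-\iota'|\le\frac12$ and $\operatorname{Lip}(z-\iota')\le\frac12$ for some linear isometry $\iota'$. Such a map satisfies $|z(x)-z(x')|\asymp|x-x'|$. By (3) and assumptions *i)* and *iii)*,
$$\sup|z_l-\iota|+\operatorname{Lip}(z_l-\iota)+\sup|p_l-u|\lesssim c_1.\tag{11}$$
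So the states of $F$ are admissible. The same holds for the states of $Q_kF$, which are smooth and which we denote by $z_l^k$.

### B.1 Regularity of the kernel network

For $G\in\mathcal F$, let $|\nabla^jG|$ be the operator norm of the $j$th derivative. For $G\in\mathcal F^m$, take the Euclidean norm of these numbers over the components.

**Lemma B.1.** *Let $G=G^{[\omega]}$, let $z$ be admissible, and let $j\le J+1$ and $2\le p\le\infty$. Then*
$$\sup_{\mathbb B}|\nabla^jG|\lesssim\omega^{j-3/2}\|G\|,\qquad\big\||\nabla^jG|\circ z\big\|_{L^p}\lesssim\omega^{j-s+D(1/2-1/p)}\|G\|.\tag{12}$$
*If $z$ is smooth, then for $i\in\{0,1\}$,*
$$\|(\nabla^iG)\circ z\|_{H^J}\lesssim\omega^i\big(\omega^{J-s}+\omega^{-1/2}\|z\|_{H^J}\big)\|G\|.\tag{13}$$

*Proof.* By Minkowski's inequality, it suffices to treat scalar $G$. The first bound follows from Lemma 2.1 on the diagonal and Cauchy–Schwarz.

For $p=2$, choose measurable unit vectors $e_1(x),\dots,e_j(x)$ attaining the operator norm at $z(x)$. Consider the linear map $\mathcal M:\tilde G\mapsto\nabla^j\tilde G^{[\omega]}(z(\cdot))[e_1,\dots,e_j]$ into $L^2$. By Lemma 2.1, the integral kernel of $\mathcal M\mathcal M^*$ is bounded by $C\omega^{2j-3}e^{-c\omega^2|x-x'|^2}$. Schur's test gives $\|\mathcal M\|^2\lesssim\omega^{2j-3-D}=\omega^{2j-2s}$. Hölder's inequality gives the other values of $p$.

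For (13), it suffices to bound the $L^2$ norm and the $J$th covariant derivative $\nabla_{\mathbb S}^J$. The latter is a sum of boundedly many terms
$$\nabla^{i+j}G(z)\big[\nabla_{\mathbb S}^{b_1}z,\dots,\nabla_{\mathbb S}^{b_j}z\big],\qquad b_1+\dots+b_j=J,\quad b_1,\dots,b_j\ge1.$$
With $t_b=(b-1)/(J-1)$, the Gagliardo–Nirenberg inequality [23, Section 12] states that
$$\|\nabla_{\mathbb S}^bz\|_{L^{2/t_b}}\lesssim\|\nabla_{\mathbb S}z\|_\infty^{1-t_b}\|z\|_{H^J}^{t_b}.$$
Its proof by integration by parts gives a constant independent of the target dimension $m$.

The exponents $t_b$ in one term sum to $t=(J-j)/(J-1)$. Hölder's inequality and (12) with $1/p=(1-t)/2$ bound the term in $L^2$ by a constant times
$$\omega^{i+j-s+Dt/2}\|z\|_{H^J}^t\|G\|=\omega^i\big(\omega^{J-s}\big)^{1-t}\big(\omega^{-1/2}\|z\|_{H^J}\big)^t\|G\|.$$
This proves (13). ∎

Summing (12) over $\omega$ gives, for $j\in\{0,1\}$, $k>0$ and admissible $z$,
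$$\big\||\nabla^jP_kG|\circ z\big\|\lesssim k^{j-s}\|P_kG\|.\tag{14}$$
For a family $G$, define
$$[G]_k=\sup_{0<k'\le k}(k'/k)^s\|P_{k'}G\|,\qquad\text{and put}\qquad\Gamma=k_*^s[F]_{k_*}=\sup_{0<k\le k_*}k^s\|P_kF\|.$$
The quantity $[G]_k$ is nonincreasing in $k$ and at most $\|G\|$. For $k\le k_*$, we have $\|P_kF\|\le[F]_k\le k^{-s}\Gamma$.

**Lemma B.2.** *The following bounds hold for every $l$.*

*a) For $k>0$: $\ \|z_l-z_l^k\|\lesssim k^{-s}[F]_k$ and $\|z_l^k-z_0\|_{H^J}\lesssim k^{J-s}[F]_k$.*

*b) For $k\ge1$ and every family $G$: $\ \operatorname{avg}_l\|\Pi_{>k}(G_l\circ z_{l-1})\|\lesssim k^{-s}\big([G]_k+\|G\|[F]_k\big)$.*

*c) $\|p_l\|_{H^\vartheta}\lesssim1$.*

*Proof.* We use the decomposition
$$G_l\circ z_{l-1}=(P_kG_l)\circ z_{l-1}+\big[(Q_kG_l)\circ z_{l-1}-(Q_kG_l)\circ z^k_{l-1}\big]+(Q_kG_l)\circ z^k_{l-1}.\tag{15}$$
By (14) and (2), the first two terms have $L^2$ norms $\lesssim k^{-s}\|P_kG_l\|$ and $\lesssim\|G_l\|\|z_{l-1}-z_{l-1}^k\|$. By (13) and $\|z_0\|_{H^J}\lesssim1$, the third has $H^J$ norm
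$$\lesssim\sum_{\omega<k}\omega^{J-s}\|G_l^{[\omega]}\|+\|G_l\|\,\|z_{l-1}^k-z_0\|_{H^J}.$$
We have $\|G^{[\omega]}\|\le(k/\omega)^s[G]_k$ and $J>2s$. So the average over $l$ of the sum over $\omega$ is $\lesssim k^{J-s}[G]_k$.

Taking $G=F$ and applying Gronwall's inequality gives *a)*. Then *b)* follows from (15) and $\|\Pi_{>k}\varphi\|\le k^{-J}\|\varphi\|_{H^J}$.

For *c)*, decompose $\nabla F_l\circ z_{l-1}$ as in (15). Use (14) with $j=1$, the bound $\sup_{\mathbb B}|\nabla^2Q_kF_l|\lesssim k^{1/2}\|F_l\|$ from (12), and (13) with $i=1$. Together with *a)*, they give
$$\|\Pi_{>k}(\nabla F_l\circ z_{l-1})\|\lesssim k^{1-s}\|F_l\|\qquad(k\ge1).$$
Since $\vartheta<s-1$, it follows that $\|\nabla F_l\circ z_{l-1}\|_{H^\vartheta}\lesssim\|F_l\|$.

The space $H^\vartheta$ is an algebra because $\vartheta>D/2$. By Cauchy–Schwarz, the product inequality holds for matrix-vector products with the same constant. Gronwall's inequality for the recursion of $p_l$ gives *c)*. ∎

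The norm $\|\cdot\|_*$ satisfies
$$\|\varphi\|_*\asymp\|\varphi\|+k_*^{-\vartheta}\|\varphi\|_{H^\vartheta}\lesssim\|\varphi\|+\sum_{i\ge0}2^{i\vartheta}\|\Pi_{>2^ik_*}\varphi\|.$$
By *c)*, multiplication by $p_l$ is bounded in this norm. So *b)* and (14) give
$$\|\mathcal JG\|_*\lesssim\operatorname{avg}_l\|G_l\circ z_{l-1}\|+k_*^{-s}\big([G]_{k_*}+\|G\|[F]_{k_*}\big),\tag{16}$$
$$\|\mathcal JP_kG\|_*\lesssim(k^{-s}+k_*^{-s})\|G\|.\tag{17}$$
Put $e=g_*-g[F]$ and $h_l=u\cdot F_l$. Then $g[F]-g[0]=\operatorname{avg}_lh_l\circ z_{l-1}$. Using *b)*, assumption *i)* and $\vartheta<\beta$, we also get
$$\|e\|_*\lesssim\|e\|+\nu+k_*^{-2s}\Gamma.\tag{18}$$

### B.2 A filter that almost commutes with the network

Fix $1\le k\le k_*$. Let $U_t$ be Brownian motion on $SO(d)$ started at the identity. Its generator $\Delta$ is the sum of squares of the infinitesimal coordinate rotations, which acts on the sphere as the Laplace–Beltrami operator. For $U\in SO(d)$, let $\tilde U\in SO(m)$ satisfy $\tilde U\iota=\iota U$ and fix the orthogonal complement of the range of $\iota$.

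The group acts orthogonally on $L^2$ by $\varphi\mapsto\varphi\circ U$. Through tensor powers, it also acts orthogonally on $\mathcal F$ by $G\mapsto G\circ\tilde U$, preserving each degree. On either space, let $\mathcal P$ be the average of this action over $U_{1/k^2}$, and define
$$S=(I-\mathcal P)^{J/2}.$$
The heat semigroup is symmetric, so $0\le S\le I$. On $\mathcal F$, the operator $S$ commutes with every $P_{k'}$. We need three further properties.

First, $S$ multiplies harmonics of degree $j$ by $(1-e^{-j(j+d-2)/k^2})^{J/2}$. Hence
$$\|\Pi_{>k}\varphi\|^2\lesssim\langle\varphi,S\varphi\rangle,\qquad\|S\varphi\|\lesssim k^{-b}\|\varphi\|_{H^b}\quad(0\le b\le J).\tag{19}$$

Second, the binomial formula shows that $I-S$ is the integral of the action against a signed measure $\pi_k$. This measure is the same on both spaces, and $\int\|U-I\|_{op}\,d|\pi_k|\lesssim1/k$.

Third, for admissible $z$,
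$$\|(SG^{[\omega]})\circ z\|\lesssim\min(1,\omega/k)^J\omega^{-s}\|G^{[\omega]}\|.\tag{20}$$
For $\omega\ge k$, this follows from (12). For $\omega<k$, write each factor $I-\mathcal P$ as $-\int_0^{1/k^2}e^{t\Delta}\Delta\,dt$. This bounds the left side by
$$Ck^{-J}\sup_U\sum_{j\le J}\big\||\nabla^jG^{[\omega]}|\circ(\tilde Uz)\big\|,$$
and (12) applies because $\tilde Uz$ is admissible.

Apply $S$ to the family $h$ layer by layer. Summing (20) over $\omega$, and then using (16), gives
$$\operatorname{avg}_l\|(Sh_l)\circ z_{l-1}\|+\|\mathcal J(u\,Sh)\|_*\lesssim k^{-2s}\Gamma.\tag{21}$$

**Lemma B.3 (Commutator).** *For every $M\ge1$,*
$$\big\|\mathcal J(u\,Sh)-S(g[F]-g[0])\big\|\lesssim\big(M^{-1}+M^{2s}c_1\big)k^{-2s}\Gamma .$$

*Proof.* For scalar families write $\mathcal TG=\operatorname{avg}_lG_l\circ z_{l-1}$, so that $g[F]-g[0]=\mathcal Th$. Put $k_0=k/M$, $h^-=Q_{k_0}h$ and $h^+=P_{k_0}h$. The difference to be bounded is
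$$\big(\mathcal J(u\,Sh)-\mathcal TSh\big)+\mathcal TSh^--S\mathcal Th^-+(\mathcal TS-S\mathcal T)h^+ .$$

The first term has norm $\lesssim c_1k^{-2s}\Gamma$, by (11) and (21).

By (20), the second has norm $\lesssim k^{-J}k_0^{J-2s}\Gamma$. This is at most $M^{-1}k^{-2s}\Gamma$, because $J-2s\ge1$.

For the third, (2) and Lemma B.2 *a)* show that $\mathcal Th^-$ is within $Cc_1k_0^{-2s}\Gamma$ of $u\cdot(z_L^{k_0}-z_0)$ in $L^2$. The latter function has $H^J$ norm $\lesssim k_0^{J-2s}\Gamma$. So (19) gives the required bound.

For the last term, we have
$$(Sh_l^+)(z_{l-1}(x))-S(h_l^+\circ z_{l-1})(x)=\int\Big[h_l^+\big(z_{l-1}(Ux)\big)-h_l^+\big(\tilde Uz_{l-1}(x)\big)\Big]d\pi_k(U).$$
Let $\psi=z_{l-1}-\iota$. The two arguments differ by $\psi(Ux)-\tilde U\psi(x)$, which has length $\lesssim c_1\|U-I\|_{op}$ by (11). Every convex combination of the maps $z_{l-1}\circ U$ and $\tilde Uz_{l-1}$ is admissible, with isometry $\iota U$.

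Integrate $\nabla h_l^+$ along the segment joining the two arguments and apply (14) with $j=1$. After averaging over $l$, the last term has norm
$$\lesssim c_1k^{-1}k_0^{1-s}\|P_{k_0}F\|\le c_1M^{2s}k^{-2s}\Gamma.\qquad∎$$

**Lemma B.4 (Low frequencies).** *There is a family $G$ with $\|G\|\lesssim k^s$ and $\|\mathcal JG\|_*\lesssim1$ such that*
$$\|e\|^2\lesssim\langle e,Se\rangle+\langle e,\mathcal JG\rangle^2 .$$

*Proof.* Let $e^-=e-\Pi_{>k}e$. If $e^-=0$, take $G=0$ and use (19). Otherwise put $\varphi=e^-/\|e^-\|$. Take a dyadic $\omega\in[C_0k,2C_0k)$, where $C_0\ge2$ is chosen below, and define
$$G_l=\omega^{2s}\,u\otimes\int\varphi(x')\,\Psi^{[\omega]}(z_{l-1}(x'))\,d\mu(x').$$

Consider the kernel $\mathcal K_l(x,x')=\omega^{2s}K^{[\omega]}(z_{l-1}(x),z_{l-1}(x'))$. It is nonnegative, since only even degrees occur in it. By Lemma 2.1, it is at most $C\omega^De^{-c\omega^2|x-x'|^2}$. It is at least $c\omega^D$ when $|x-x'|\le c/\omega$, because then $\rho^N\ge\frac12$ for all degrees involved.

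Thus $\int\mathcal K_l(x,x')\,d\mu(x')\asymp1$, and Schur's test gives $\|G\|\lesssim\omega^s$. By (11), the function $b(x)=\operatorname{avg}_l\,(u\cdot p_l(x))\int\mathcal K_l(x,x')\,d\mu(x')$ satisfies $b\asymp1$. By Cauchy–Schwarz and integration along geodesics,
$$\|\mathcal JG-b\varphi\|^2\lesssim\iint\omega^De^{-c\omega^2|x-x'|^2}|\varphi(x)-\varphi(x')|^2\,d\mu\,d\mu\lesssim\omega^{-2}\|\nabla_{\mathbb S}\varphi\|^2\lesssim C_0^{-2}.$$
The constants so far do not depend on $C_0$. Fix $C_0$ so large that $\langle\varphi,\mathcal JG\rangle\ge c$. Then $\|G\|\lesssim k^s$, and (17) gives $\|\mathcal JG\|_*\lesssim1$. Therefore
$$\langle e,\mathcal JG\rangle\ge c\|e^-\|-C\|\Pi_{>k}e\|,$$
and (19) completes the proof. ∎

### B.3 Decay of the error

In this subsection, $t$ and $\tau$ both denote rescaled times in $[0,T_1]$. Put
$$\mathcal A=\max\Big(\eta,\ \sup_{\tau\le T_1}(1+\tau)^q\|e(\tau)\|\Big)<\infty,\qquad\mathcal R=\eta\mathcal A+c_1\mathcal A^2 .$$
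We show that $\mathcal A\lesssim\eta$. Note that $\nu\lesssim\eta(1+\tau)^{-q}$ and $\lambda k_*^s=\nu^2\le\nu$. By (4) and assumption *ii)*,
$$\big|\langle F',G\rangle-\langle e,\mathcal JG\rangle\big|\le\big(\nu+c_1\|e\|_*\big)\|\mathcal JG\|_*+\lambda\|G\|.\tag{22}$$

*Step 1: the blocks remain regular.* For $1\le k\le k_*$, apply (22) to families $G=P_kG$. By (17) and (18),
$$k^s\|P_kF'\|\lesssim\|e\|+\nu+k_*^{-2s}\Gamma .$$
Integrate and take the supremum over $k$, recalling that $P_k=I$ for $k\le1$. Since $T_1\le4k_*^{2s}$ and $q<1$, Gronwall's inequality and (18) give
$$\Gamma(\tau)\lesssim\mathcal A(1+\tau)^{1-q},\qquad\|e(\tau)\|_*\lesssim\mathcal A(1+\tau)^{-q}.\tag{23}$$

*Step 2: the energy inequality.* By assumption *ii)* and (23), $\|r[F]\|_n^2$ differs from $\|\xi\|_n^2+\|e\|^2$ by at most $C\mathcal R(1+\tau)^{-2q}$. So (5) gives, for $\tau_1\le\tau_2$,
$$\|e(\tau_2)\|^2+2\int_{\tau_1}^{\tau_2}\|F'\|^2\le\|e(\tau_1)\|^2+C\mathcal R(1+\tau_1)^{-2q}.\tag{24}$$

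*Step 3: high frequencies.* Let $\epsilon\le1/4$ and $M\ge1$ be constants to be chosen. Fix $t\ge1/\epsilon$, and define $S$ with $k=(\epsilon t)^{1/(2s)}\in[1,k_*]$. Write $\varpi=M^{-1}+M^{2s}c_1$. Since $S\ge0$ and $F(0)=0$,
$$0\le\tfrac12\langle h(t),Sh(t)\rangle=\int_0^t\langle F',u\,Sh\rangle\,d\tau.\tag{25}$$
We have $g[F]-g[0]=(g_*-g[0])-e$, and $\|S(g_*-g[0])\|\lesssim\eta k^{-\beta}$ by (19). Therefore (21), (22) and Lemma B.3 give
$$\langle F',u\,Sh\rangle\le-\langle e,Se\rangle+C\|e\|\big(\eta k^{-\beta}+\varpi k^{-2s}\Gamma\big)+C\big(\nu+c_1\|e\|_*\big)k^{-2s}\Gamma+\lambda .$$
Here $k^{-\beta}\le\epsilon^{-1}t^{-q}$. By (23), $k^{-2s}\Gamma(\tau)\lesssim\epsilon^{-1}\mathcal At^{-q}$ for $\tau\le t$. Insert these bounds into (25) and use $\int_0^t(1+\tau)^{-q}d\tau\lesssim t^{1-q}$. We obtain
$$\int_0^t\langle e,Se\rangle\,d\tau\lesssim\epsilon^{-1}\big(\varpi\mathcal A^2+\mathcal R\big)t^{1-2q}.\tag{26}$$

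*Step 4: low frequencies.* By Lemma B.4, (22) and (23), for almost every $\tau\in[t/2,t]$,
$$\|e\|^2\lesssim\langle e,Se\rangle+\epsilon t\|F'\|^2+\mathcal Rt^{-2q}.$$
By (24), $\int_{t/2}^t\|F'\|^2\lesssim\mathcal A^2t^{-2q}$. Also by (24), $\|e(t)\|^2$ exceeds the mean of $\|e\|^2$ over $[t/2,t]$ by at most $C\mathcal Rt^{-2q}$. Combining these facts with (26) gives
$$(1+t)^{2q}\|e(t)\|^2\lesssim\big(\epsilon+\epsilon^{-1}\varpi\big)\mathcal A^2+\epsilon^{-2}\mathcal R .$$
For $t<1/\epsilon$, the same bound follows from (24) with $\tau_1=0$, since $\|e(0)\|^2\le\eta^2\le\mathcal R$.

*Step 5: absorption.* Taking the supremum over $t$ gives
$$\mathcal A^2\le C\big(\epsilon+\epsilon^{-1}M^{-1}+\epsilon^{-2}M^{2s}c_1\big)\mathcal A^2+C\epsilon^{-2}\eta\mathcal A,$$
where $C$ does not depend on $\epsilon$, $M$ or $c_1$. Choose $\epsilon$, then $M$, then $c_1$, so that the coefficient of $\mathcal A^2$ on the right is at most $1/2$. Then $\mathcal A\lesssim\eta$, which is the first claim.

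*Step 6: the length of the path.* Apply (24) and Cauchy–Schwarz on $[0,1]$ and on each interval $[2^i,2^{i+1}]$, intersected with $[0,T_1]$. This gives
$$\|F(\tau)\|\le\int_0^{T_1}\|F'\|\lesssim\eta\sum_{1\le2^i\le4k_*^{2s}}2^{i(1/2-q)}\lesssim\eta\Lambda_n.\qquad∎$$

## C Proofs in Section 2 and Section 4

*Proof of Lemma 2.1.* On $\mathbb B\times\mathbb B$,
$$1-\rho^2=\frac{|\bar z\wedge\bar z'|^2}{|\bar z|^2|\bar z'|^2}\ge\frac{|z-z'|^2}{17^2},$$
so $|\rho|\le e^{-c|z-z'|^2}$. The points $z,z'$ and the directions of differentiation span a space of bounded dimension. Hence the derivatives of $\rho$, $|\bar z|$ and $|\bar z'|$ are bounded independently of $m$. The first derivatives of $\rho$ vanish on the diagonal, so they are $O(|z-z'|)$.

A derivative of order $i$ of $\rho^N$ is a sum of boundedly many terms. Each is $O(N^j)\rho^{N-j}$ times a product of $j\le\min(i,N)$ derivatives of $\rho$, of which at least $2j-i$ have order one. Such a term is at most
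$$C(N+1)^j|z-z'|^{(2j-i)_+}e^{-cN|z-z'|^2}\lesssim(N+1)^{i/2}e^{-cN|z-z'|^2/2}.$$
The coefficients $\varkappa_N$ in $K^{[\omega]}$ sum to $O(\omega^{-3})$, so the lemma follows from the product rule. ∎

*Proof of Theorem 4.1.* Put $\eta=C_1B/\sqrt m$ for a large constant $C_1$. Let $\lambda$ be as in Proposition 4.2, and let $T=4k_*^{2s}$. The condition on $m$ makes $\eta\Lambda_n$ smaller than any prescribed constant.

*The outer layers.* The singular values of a standard Gaussian $m\times d'$ matrix, $d'\le m$, lie within $\sqrt{d'}+b$ of $\sqrt m$ with probability at least $1-2e^{-b^2/2}$ [24, Corollary 5.35]. Apply this to $A$ and $v$, and note that $A^Tu\sim\mathcal N(0,I_d)$. With probability at least $1-\delta/3$, we get $m/4\le|v|^2\le4m$, and assumption *i)* holds with $\iota$ the polar factor of $A$.

*The sample.* The norm $\|\cdot\|_*$ defines an RKHS. Its kernel sections $\phi_x$ satisfy
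$$\|\phi_x\|_*^2\lesssim\sum_j\frac{(1+j)^{D-1}}{1+(j/k_*)^{2\vartheta}}\lesssim k_*^D .$$
We use Bernstein's inequality in a Hilbert space [25, Proposition 2]. If i.i.d. vectors satisfy $\mathbf E\|Z\|^j\le j!\,b^j$ for all $j\ge2$, then their sample mean is within $Cbn^{-1/2}\log(2/\delta')$ of $\mathbf EZ$ with probability at least $1-\delta'$.

Apply this to $\varepsilon_i\phi_{x_i}$, and to $\phi_{x_i}\otimes\phi_{x_i}$ in the Hilbert–Schmidt norm. Since $\sqrt n=k_*^{\beta+D/2}$, with probability at least $1-\delta/6$ we have, for all $\varphi,\psi$,
$$|\langle\varepsilon,\varphi\rangle_n|\lesssim Bk_*^{-\beta}\|\varphi\|_*,\qquad|\langle\varphi,\psi\rangle_n-\langle\varphi,\psi\rangle|\lesssim k_*^{D/2-\beta}\log(6/\delta)\|\varphi\|_*\|\psi\|_* .$$
As $\beta>D/2$, the condition on $n$ gives assumption *ii)*. With probability at least $1-\delta/6$, we also have $\|\varepsilon\|_n\lesssim B$. The Sobolev embedding then gives $\|r[0]\|_n\le C\eta\le1$.

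*The flow.* Both $T$ and $1/\lambda$ are at most polynomial in $nm$. So Theorem 3.1 applies with failure probability $\delta/3$. Let $T_1$ be the largest time in $[0,T]$ up to which $\|F\|\le c_1/2$.

On $[0,T_1]$, Proposition 4.2 gives $\|F\|\le C\eta\Lambda_n<c_1/2$. By continuity, $T_1=T$. For $t\le t_*$, the time $\tau=\kappa t$ lies between $a^2Lt/4$ and $T$. Therefore
$$\mathcal E(f_t)\le|v|^2\big(C\eta(1+\tau)^{-q}+\lambda\big)^2\lesssim B^2(1+a^2Lt)^{-2q}.$$
Since $2q=2\beta/(d+2)$, this is the claim. ∎

*Proof of Proposition 4.3.* The gradient of $f$ with respect to the $j$th column of $V^{(l)}$ is $\frac{\sqrt2a|v|}m\hat p_l\,\sigma(w_{lj}\cdot\bar\alpha^{(l-1)})$. At time $0$, the other components of the gradient vanish. Expand the squares, and use (10) and the averaging property of Appendix A. This gives $|\nabla_\theta f_0|^2\lesssim\kappa$ and
$$\kappa^{-1}|\nabla_\theta f_{t_*}-\nabla_\theta f_0|^2\ge\operatorname{avg}_l\|p_l\otimes\Psi(z_{l-1})-u\otimes\Psi(z_0)\|^2-\lambda .$$
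Degree $N=1$ contributes to the $l$th term the amount
$$\tfrac12\big(|p_l-u|^2+|p_l\otimes z_{l-1}-u\otimes z_0|^2\big)\gtrsim|z_{l-1}-z_0|^2 .$$

The function $f_0$ is linear, and $\mathcal E(f_{t_*})\to0$. So for large $n$ we have $\|z_L-z_0\|\ge\|g[F]-g[0]\|\ge\rho_*/(2|v|)$. On the other hand, (2) and $\|F\|\lesssim B/|v|$ give
$$|z_L-z_{l-1}|\lesssim\Big(\frac{L-l+1}L\Big)^{1/2}\frac B{|v|}.$$
Hence $\|z_{l-1}-z_0\|\ge\rho_*/(4|v|)$ for a fraction at least $c\rho_*^2/B^2$ of the layers. It follows that $\operatorname{avg}_l\|z_{l-1}-z_0\|^2\gtrsim\rho_*^4/(B^2m)$. Finally, $\lambda\lesssim B^2k_*^{-2\beta-s}/m$ is negligible in comparison for large $n$. ∎

*Proof of Proposition 4.4.* For $l<L$, consider the event that, at initialization and entrywise, $V^{(l)}\ge0$, $W^{(l+1)}\le0$ and $b^{(l+1)}<0$. These events are independent, and each has probability at least $2^{-2m^2-m}$. So one of them occurs with probability at least $1-\delta$ once $L\ge L_0(m,\delta)$.

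On such an event, all preactivations of block $l+1$ are strictly negative on the sphere. This is an open condition on $W^{(l+1)}$, $b^{(l+1)}$ and the earlier blocks, and the output does not depend on these parameters while it holds. They therefore never move, and $f_t$ is constant in $x$ for every $t$. Thus $\mathcal E(f_t)\ge\operatorname{Var}_\mu(f_*)>0$.

Now let $L<L_0$. The network has at most $2^{mL_0}$ activation patterns. So it coincides with some affine function $\ell$ on a set of measure at least $2^{-mL_0}$.

Every nonzero element of the span of $f_*$ and the affine functions vanishes only on a null set. By compactness, $\mu(|\varphi|\le b)\to0$ as $b\to0$, uniformly over the elements $\varphi$ of this span with $\|\varphi\|=1$. Moreover, $\|f_*-\ell\|$ is bounded below uniformly in $\ell$. Hence $|f_*-\ell|$ exceeds a positive constant on at least half of the set where the network equals $\ell$. This gives the required lower bound. ∎
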